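# Limits of learning rate schedules for stochastic gradient descent without replacement in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close stochastic gradient descent without replacement or reshuffling (SGDo) can get to the least squares estimator in $K$ epochs over $N$ i.i.d. samples from a linear model. The features lie in the unit ball and have a positive definite second moment matrix. Each of the $NK$ learning rates may be chosen freely in $[0,1]$, independently of the data. In the diffusion approximation of Ankirchner and Perko, a suitable decreasing schedule leaves an error of order at most $e^{-c\sqrt K}$. We show that SGDo itself is much slower. For every one-dimensional feature whose square is non-constant and bounded away from zero, and for $K\le cN$, the expected excess training error of the last iterate is at least of order $N^{-2}K^{-3}$ for all schedules, and at least of order $N^{-2}K^{-2}$ for non-increasing ones. For $C\log^2N\le K\le N$, explicit schedules attain both rates up to logarithmic factors, in any dimension.

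**Keywords.** Stochastic gradient descent; single shuffling; learning rate schedules; lower bounds; epoched Brownian motion; Lévy area.

# 1 Introduction

Let $(x_0,y_0),\dots,(x_{N-1},y_{N-1})\in\mathbb R^d\times\mathbb R$ be independent observations of the model

$$y=\theta^Tx+\varepsilon,$$

in which $\varepsilon$ is independent of $x$ and has mean zero and variance $\sigma_\varepsilon^2<\infty$. SGDo starts at a deterministic point $\chi_0$ and passes through the sample $K$ times in one fixed order:

$$\chi_{n+1}=\chi_n-\eta_n\,x_{n\bmod N}\,(x_{n\bmod N}^T\chi_n-y_{n\bmod N}),\qquad 0\le n<NK. \tag{1.1}$$

By a *schedule* we mean any deterministic vector $\eta\in[0,1]^{NK}$. Write $\kappa=\mathbb E[xx^T]$ and $\hat\kappa=\frac1N\sum_ix_ix_i^T$, and let $\hat\theta$ be an ordinary least squares (OLS) estimator. We judge a schedule by

$$\mathcal E(\eta):=\mathbb E\big[(\chi_{NK}-\hat\theta)^T\hat\kappa\,(\chi_{NK}-\hat\theta)\big].$$

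This is the expected amount by which the mean squared training error of $\chi_{NK}$ exceeds its minimum.

Ankirchner and Perko [2] model (1.1) by an equation with additive noise. If time is measured in epochs, it reads

$$dX_t=-\bar u_t\,\kappa(X_t-\theta)\,dt+\bar u_t\,\frac{\sigma_\varepsilon}{\sqrt N}\sqrt\kappa\,d\hat W_t,\qquad X_0=\chi_0. \tag{1.2}$$

Here $\bar u_{n/N}$ corresponds to $N\eta_n$, and $\hat W_t=W_{t-\lfloor t\rfloor}+\lfloor t\rfloor W_1$ is the *epoched Brownian motion* built from a Brownian motion $W$. They compute the limit law of $X$ for two schedules. For $\eta_n=1/(1+n)$ it is the law of

$$X^*:=\theta+\frac{\sigma_\varepsilon}{\sqrt N}\,\kappa^{-1/2}W_1,$$

which plays the part of $\hat\theta$. Perko [10] later proved almost sure convergence to $X^*$, with rates, for schedules decaying like $t^{-\beta}$ with $0<\beta<1$.

This article determines how far such convergence results can be improved by choosing the schedule well. For the diffusion there is no polynomial limit. For SGDo there is one, and it is given by the rate $N^{-2}K^{-3}$. The non-increasing schedules considered in [2] stop earlier, at $N^{-2}K^{-2}$. Section 2 gives the assumptions on the features and the range of $K$ under which these rates are sharp up to logarithms.

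Earlier rates concern worst-case finite sums. For a single shuffle and a constant learning rate the error is of order $1/(NK^2)$ up to logarithms, by the lower bound of Safran and Shamir [12] and the upper bounds in [1, 8]. Faster rates have been obtained by changing the order of the data. On quadratics, random reshuffling gives $(NK)^{-2}+N^{-1}K^{-3}$ [1]. Reversing a single shuffle in every other epoch gives $(NK)^{-2}+N^{-1}K^{-4}$ up to logarithms, as shown by Rajput, Lee and Papailiopoulos [11]. Cha, Lee and Yun [3] prove that with a constant learning rate no choice of permutations beats $(NK)^{-2}$ in the worst case.

The lower bounds for strongly convex problems collected in the recent survey [6] all assume a constant learning rate, and varying learning rates are raised as an open direction in [1] and [11]. Our lower bound covers all schedules in $[0,1]$. Our upper bound goes below all of the rates just listed without changing the order of the data. Unlike them, it relies on the statistical model.

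# 2 Main result

We first explain informally what the diffusion leaves out. For $d=1$ and $i=n\bmod N$, the recursion (1.1) is

$$\chi_{n+1}-\theta=(1-\eta_n\kappa)(\chi_n-\theta)+\eta_n\,x_i\varepsilon_i-\eta_n\,(x_i^2-\kappa)(\chi_n-\theta).$$

It is driven by two random walks, with increments $x_i\varepsilon_i$ and $x_i^2-\kappa$. Equation (1.2) keeps only the first. The part of $\chi_{NK}-\hat\theta$ that is linear in this walk can be made extremely small by letting the learning rate decay smoothly to zero.

The next term is bilinear in the two walks. For the usual schedules it contains their discrete Lévy area, which recurs with the same sign in every epoch. The optimal rate is decided by how much of this area a schedule can cancel.

We use the following assumptions, with $\mu\in(0,1]$. The second is a special case of the first.

**(A)** $|x|\le1$ almost surely, and all eigenvalues of $\kappa$ are at least $\mu$.

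**(B)** $d=1$, $\mu\le x^2\le1$ almost surely, and $v:=\operatorname{Var}(x^2)>0$.

**Theorem 2.1.** *Assume (B). There is $c=c(\mu,v)>0$ such that the following holds whenever $1\le K\le cN$.*

*(a) Every schedule satisfies*
$$\mathcal E(\eta)\ge\frac{c\,\sigma_\varepsilon^2}{N^2K^3}.$$

*(b) Every schedule that is non-increasing, or constant within each epoch, satisfies*
$$\mathcal E(\eta)\ge\frac{c\,\sigma_\varepsilon^2}{N^2K^2}.$$

*(c) Every constant schedule satisfies $\mathcal E(\eta)\ge c\,\sigma_\varepsilon^2/(NK^2)$.*

Part (c) is the analogue in our model of the bound in [12], and is included only for comparison. For the upper bounds put $\mathcal E_0:=\sigma_\varepsilon^2+|\chi_0-\theta|^2$.

**Theorem 2.2.** *Assume (A). There is $C=C(\mu)$ such that the following holds whenever $N\ge2$ and $C\log^2N\le K\le N$.*

*(a) There is a schedule with*
$$\mathcal E(\eta)\le C\,\mathcal E_0\,\frac{\log^4N}{N^2K^3}.$$

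*(b) There is a non-increasing schedule with*
$$\mathcal E(\eta)\le C\,\mathcal E_0\,\frac{\log^2N}{N^2K^2}.$$

*Both schedules are explicit and depend only on $N$, $K$ and $\mu$.*

The diffusion obeys none of the lower bounds.

**Proposition 2.3.** *Assume (A) and $K\ge128/\mu$. There is a non-increasing $\bar u:[0,K]\to[0,1]$ for which the solution of (1.2) satisfies*
$$\mathbb E|X_K-X^*|^2\le C(\mu)\,\mathcal E_0\,e^{-\sqrt{\mu K/8}}.$$

We add three comments.

First, the schedule in Theorem 2.1 may be tuned to the law of the data and to $\chi_0$. By conditioning, it may also be random, provided it is independent of the sample.

Second, Theorem 2.1 gives examples in every dimension. Let $x$ be a scalar feature satisfying (B) times an independent, uniformly chosen coordinate vector. Given the chosen coordinates, (1.1) splits into $d$ one-dimensional runs of SGDo. One of them has $N'\ge N/d$ data points, and it enters $\mathcal E$ with weight $N'/N$. Hence all three bounds hold for $K\le cN/d$.

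Third, the schedule in Theorem 2.2 (b) is a polynomial decay to zero:

$$\eta_n=\frac{16p}{\mu}\left[\Big(1-\frac n{NK}\Big)^p-\Big(1-\frac{n+1}{NK}\Big)^p\right],\qquad p=\lceil3\log N\rceil. \tag{2.1}$$

The schedule in (a) also switches the learning rate off on parts of each epoch, in order to imitate passes through the data in the opposite direction. The skipped steps count towards the budget of $NK$ steps.

# 3 Data weights and triangular matrices

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. Congruences are modulo $N$, and $i,j$ denote data indices.

It is convenient to count steps backwards from the last one. Put $\gamma_n:=\eta_{NK-1-n}$ for $0\le n<NK$, relabel the data by $i\mapsto N-1-i$, and extend the labels periodically. Define

$$A_n:=x_nx_n^T,\qquad \Psi_0:=1,\quad\Psi_{n+1}:=\Psi_n(1-\gamma_nA_n),\qquad H_j:=\sum_{n\equiv j}\gamma_n\Psi_n.$$

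Solving (1.1) and telescoping give

$$\chi_{NK}-\theta=\Psi_{NK}(\chi_0-\theta)+\sum_jH_jx_j\varepsilon_j,\qquad\sum_jH_jA_j=1-\Psi_{NK}. \tag{3.1}$$

Thus $H_j$ is the weight that SGDo gives to the $j$-th data point. OLS gives every point the weight $(N\hat\kappa)^{-1}$. Whenever $\hat\kappa$ is invertible, we therefore have

$$\mathbb E\big[|\chi_{NK}-\hat\theta|^2\,\big|\,x_0,\dots,x_{N-1}\big]=|\Psi_{NK}(\chi_0-\theta)|^2+\sigma_\varepsilon^2\sum_j\big|(H_j-(N\hat\kappa)^{-1})x_j\big|^2. \tag{3.2}$$

Although each data point is used $K$ times, in one dimension the covariance of $H_j$ and $A_i$ can be computed exactly.

**Lemma 3.1.** *Assume (B). Put $w_n:=\mathbb E\Psi_n$, $t_m:=\sum_{l\le m,\,l\equiv m}\gamma_l$ and*
$$M_{ij}:=-\frac1v\operatorname{Cov}\big(A_i,\,H_j-(N\hat\kappa)^{-1}\big).$$
*There are numbers $c_0\in\mathbb R$ and $\tilde\gamma_m\ge0$ such that, for all $i,j$ and $m$,*

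$$M_{ij}=c_0+\sum_{n\equiv j}\ \sum_{m<n,\ m\equiv i}\tilde\gamma_m\gamma_nw_n,\qquad|\tilde\gamma_m-\gamma_m|\le C(v)\,\gamma_mt_m. \tag{3.3}$$

*If $\gamma$ is constant within each epoch, then so is $\tilde\gamma$.*

*Proof.* By symmetry, $\operatorname{Cov}(A_i,(N\hat\kappa)^{-1})$ does not depend on $i$. This gives $c_0$.

Let $A=x^2$ and $\pi_{i,n}(a)=\prod_{m<n,\,m\equiv i}(1-\gamma_ma)$, so that $\Psi_n=\prod_i\pi_{i,n}(A_i)$. Since $\mathbb P(A<1)>0$, we have $\mathbb E\pi_{i,n}(A)>0$. Let $\mathbb E_{i,n}$ and $\operatorname{Var}_{i,n}$ refer to the law of $A$ reweighted by $\pi_{i,n}(A)/\mathbb E\pi_{i,n}(A)$. By independence,

$$\operatorname{Cov}(A_i,\Psi_n)=w_n\,(\mathbb E_{i,n}A-\mathbb E_{i,0}A).$$

The mean $\mathbb E_{i,m}A$ changes only at steps $m\equiv i$, and there

$$\mathbb E_{i,m}A-\mathbb E_{i,m+1}A=\frac{\gamma_m\operatorname{Var}_{i,m}A}{1-\gamma_m\mathbb E_{i,m}A}=:v\tilde\gamma_m.$$

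This proves the formula for $M$ and the last assertion.

If $t_m\le\frac12$, then $1-t_m\le\pi_{i,m}(A)\le1$, so the reweighting factor differs from $1$ by at most $2t_m$. Hence $|\operatorname{Var}_{i,m}A-v|\le6t_m$. The denominator lies in $[1-t_m,1]$, and the estimate follows. If $t_m>\frac12$, it follows from $0\le v\tilde\gamma_m\le\gamma_m$, which holds because $\operatorname{Var}_{i,m}A\le1-\mathbb E_{i,m}A$. □

In (3.3), the pairs $m,n$ from different epochs contribute a matrix of rank at most $K$. The pairs from the same epoch contribute a triangular matrix. The next lemma shows that these two parts cannot cancel well. Its proof uses the Cayley transform, as in the theory of dissipative Volterra operators [7]. A related fact is Dickinson's theorem [5] that approximating Lévy area from $k$ Gaussian linear functionals leaves a mean squared error of order at least $1/k$.

**Lemma 3.2.** *Let $\phi_1,\dots,\phi_n$ be unit vectors in $\mathbb R^k$ with $n\ge81k$, and let $\Gamma_{ij}=1_{i<j}\,\phi_i^T\phi_j$. Then every $L\in\mathbb R^{n\times n}$ of rank at most $k$ satisfies*
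$$\|\Gamma+L\|_2\ge\frac n{9\sqrt k}.$$

*Proof.* Let $V=\Gamma+\frac12$. Then $V+V^T$ is the Gram matrix of the $\phi_i$, so it is positive semi-definite of rank at most $k$. In particular $\|(V+s)^{-1}\|\le1/s$ for $s>0$. For $Y=V(V+s)^{-1}$ we have $1-2Y=(s-V)(s+V)^{-1}$, and so

$$1-(1-2Y)^T(1-2Y)=2s\,(s+V)^{-T}(V+V^T)(s+V)^{-1}.$$

This matrix has rank at most $k$, and its eigenvalues lie in $[0,1]$. Hence $\|Y\|\le1$, and taking the trace gives $4\operatorname{tr}Y-4\|Y\|_2^2\le k$. Since $Y$ is triangular with diagonal entries $1/(1+2s)$,

$$\|Y\|_2^2\ge\frac n{1+2s}-\frac k4.$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $L$. Then

$$\|Y\|_2^2=\|(1-\Pi)Y\|_2^2+\|\Pi(V+L)(V+s)^{-1}\|_2^2\le k+s^{-2}\|V+L\|_2^2.$$

For $s=\frac{2n}{9k}-\frac12$, the two displays give $\|V+L\|_2\ge s\sqrt k$. Therefore

$$\|\Gamma+L\|_2\ge s\sqrt k-\frac{\sqrt n}2\ge\frac{2n}{9\sqrt k}-\sqrt n\ge\frac n{9\sqrt k}.\qquad\square$$

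# 4 Proof of the lower bounds

In this section (B) holds, and $c,C$ denote positive constants that depend only on $\mu$ and $v$. The condition $1\le K\le cN$ allows us to assume that $N$ is large. Put

$$\Delta^2:=\sum_j\mathbb E\big(H_j-(N\hat\kappa)^{-1}\big)^2,\qquad\bar h:=\mathbb E(N\hat\kappa)^{-1}\ge\frac1N.$$

By (3.2), $\mathcal E(\eta)\ge\mu^2\sigma_\varepsilon^2\Delta^2$. Bessel's inequality for the orthonormal variables $1$ and $(A_i-\kappa)/\sqrt v$ gives

$$\Delta^2\ge\sum_j(\mathbb EH_j-\bar h)^2+v\|M\|_2^2. \tag{4.1}$$

Let $\tau_n=\sum_{m<n}\gamma_m$. The sequence $w_n$ is non-increasing, and $0\le w_n\le e^{-\mu\tau_n}$. Since $\gamma_n\le1$, comparison with an integral yields

$$\sum_n\gamma_nw_n^{1/4}\le\frac6\mu,\qquad\sum_n\gamma_nw_n\tau_n^2\le C. \tag{4.2}$$

Let $J$ be the set of indices $j$ with

$$\mathbb EH_j=\sum_{n\equiv j}\gamma_nw_n\ge\frac1{2N}\qquad\text{and}\qquad S_j:=\sum_{n\equiv j}\gamma_nw_n^{1/4}\le\frac{48}{\mu N}. \tag{4.3}$$

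For parts (a) and (b) we may assume $\Delta\le1/N$, since otherwise there is nothing to prove. Then (4.1) and (4.2) show that $J$ misses at most $4+N/8$ indices. For $j\in J$ and $m\equiv j$, the Cauchy–Schwarz inequality and the monotonicity of $w$ give

$$\sum_{n\equiv j}\gamma_n^2w_n\ge\frac1{4N^2K},\qquad t_mw_m^{1/4}\le S_j\le\frac CN. \tag{4.4}$$

## 4.1 Arbitrary schedules

Let $Q$ be a large integer, fixed below, and put $k=(Q+2)K$. We assume $N\ge162k$. Cut $\{0,\dots,NK-1\}$ into maximal intervals on which both $\lfloor n/N\rfloor$ and $\lfloor QKw_n^{1/4}\rfloor$ are constant, and call them *pieces*. There are at most $(Q+1)K\le k-1$ pieces. Each contains at most one step of each residue.

Consider the terms of (3.3) in which $n$ lies in a given piece $I$ and $m$ lies in an earlier piece. They form the matrix

$$\Big(\sum_{m<\min I,\ m\equiv i}\tilde\gamma_m\Big)\Big(\sum_{n\in I,\ n\equiv j}\gamma_nw_n\Big),$$

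which has rank at most one. Together with $c_0$, these terms add up to a matrix $L$ of rank at most $k$.

Define $\phi_j\in\mathbb R^k$ by assigning one coordinate to each piece. The coordinate of $I$ equals $\gamma_n\sqrt{w_n}$ if $I$ contains a step $n\equiv j$. All other coordinates are zero. Within a piece, $m<n$ is equivalent to $i<j$. Hence

$$M_{ij}=L_{ij}+1_{i<j}\,\phi_i^T\phi_j+E_{ij},\qquad E_{ij}=1_{i<j}\sum\big(\tilde\gamma_m\sqrt{w_n}-\gamma_m\sqrt{w_m}\big)\gamma_n\sqrt{w_n},$$

where the sum runs over the pairs $m\equiv i$, $n\equiv j$ that lie in a common piece.

For such a pair $m<n$ we have $0\le\sqrt{w_m}-\sqrt{w_n}\le2w_m^{1/4}/(QK)$. By (3.3),

$$\big|\tilde\gamma_m\sqrt{w_n}-\gamma_m\sqrt{w_m}\big|\le\gamma_mw_m^{1/4}\Big(Ct_mw_m^{1/4}+\frac2{QK}\Big).$$

Now let $i,j\in J$. By (4.4), $|\phi_i|\ge1/(2N\sqrt K)$. Using also $\gamma_n\sqrt{w_n}\le|\phi_j|$ and $QK\le N$, we obtain

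$$|E_{ij}|\le S_i\Big(CS_i+\frac2{QK}\Big)|\phi_j|\le\frac{C_1}{Q\sqrt K}\,|\phi_i|\,|\phi_j|,$$

with $C_1$ independent of $Q$.

Restrict all matrices to $J\times J$ and divide the entry $(i,j)$ by $|\phi_i||\phi_j|$. This does not increase the rank of $L$, and it multiplies the entries of $M$ by at most $4N^2K$. Since $|J|\ge N/2\ge81k$, Lemma 3.2 gives

$$4N^2K\,\|M\|_2\ge\frac{|J|}{\sqrt K}\Big(\frac1{9\sqrt{Q+2}}-\frac{C_1}Q\Big).$$

Fix $Q$ so large that the bracket is positive. Then $\|M\|_2\ge cN^{-1}K^{-3/2}$, and (4.1) proves Theorem 2.1 (a).

## 4.2 Non-increasing and epoch-wise constant schedules

Here a single antisymmetric test matrix detects the area. By (3.3) and the Cauchy–Schwarz inequality,

$$\tilde\Sigma:=\sum_n\gamma_nw_n\sum_{m<n}\tilde\gamma_m\sin\frac{2\pi(n-m)}N=\sum_{i,j}M_{ij}\sin\frac{2\pi(j-i)}N\le N\|M\|_2.$$

So it suffices to prove $\tilde\Sigma\ge c/K$. The function

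$$F(r):=\sum_{l=1}^r\sin\frac{2\pi l}N=\frac{\sin(\pi r/N)\sin(\pi(r+1)/N)}{\sin(\pi/N)},\qquad r\in\mathbb N_0,$$

is $N$-periodic and non-negative. It is at least $N/(2\pi)$ for $N/4\le r\le N/2$. Extend it periodically to $\mathbb Z$. Since $J$ misses at most $4+N/8$ indices,

$$\sum_{j\in J}F(j-l)\ge cN^2\qquad\text{for every }l\in\mathbb Z. \tag{4.5}$$

Suppose first that the schedule is constant within each epoch. Complete epochs contribute nothing to the inner sum in $\tilde\Sigma$. Thus $\tilde\Sigma=\sum_n\gamma_n\tilde\gamma_nw_nF(n)$, which is a sum of non-negative terms. For $j\in J$ and $K\le cN$, (3.3) and (4.4) give

$$\sum_{n\equiv j}\gamma_n\tilde\gamma_nw_n\ge\frac1{4N^2K}-CS_j^3\ge\frac1{8N^2K}.$$

By (4.5), $\tilde\Sigma\ge c/K$.

Suppose next that $\eta$ is non-increasing, so that $\gamma$ is non-decreasing. Let $\Sigma$ be the sum $\tilde\Sigma$ with $\gamma_m$ in place of $\tilde\gamma_m$. With $\gamma_{-1}=0$, summation by parts gives

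$$\Sigma=\sum_l(\gamma_l-\gamma_{l-1})\sum_{n\ge l}\gamma_nw_nF(n-l),$$

and again all terms are non-negative. Let $l_0$ be the first index with $\gamma_{l_0}\ge1/(4NK)$. By (4.3) it exists, and $\sum_{n\ge l_0,\,n\equiv j}\gamma_nw_n\ge1/(4N)$ for $j\in J$. By (4.5), the inner sum is at least $cN$ for every $l\le l_0$. Hence $\Sigma\ge cN\gamma_{l_0}\ge c/K$.

For $m<n$, monotonicity also gives $t_m\le\gamma_m+\tau_m/N$ and $(n-m)\gamma_m\le\tau_n$. Therefore

$$t_m\Big|\sin\frac{2\pi(n-m)}N\Big|\le\frac{(2\pi+1)\tau_n}N.$$

By (3.3) and (4.2), $|\tilde\Sigma-\Sigma|\le\frac CN\sum_n\gamma_nw_n\tau_n^2\le C/N$. For $K\le cN$ this proves Theorem 2.1 (b).

## 4.3 Constant schedules

We no longer assume $\Delta\le1/N$. Let $\gamma_n=\gamma$ and $N'=\lfloor N/2\rfloor$. By (4.1), there is $j<N'$ such that both $\mathbb EH_j$ and $\mathbb EH_{j+N'}$ lie within $\Delta/\sqrt{N'}$ of $\bar h$. If $\Delta/\sqrt{N'}\ge1/(2N)$, we are done. Otherwise $K\gamma\ge\mathbb EH_j\ge1/(2N)$. Since $H_{j+N'}\le e^{-\mu\gamma N'}H_j$,

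$$\frac{2\Delta}{\sqrt{N'}}\ge(1-e^{-\mu\gamma N'})\,\mathbb EH_j\ge\frac c{NK}.$$

This proves Theorem 2.1 (c).

# 5 Proof of the upper bounds

In this section (A) holds, and $C$ depends only on $\mu$. We build schedules from a periodic pattern and a smooth change of time.

A *pattern of $R$ epochs* is a sequence $b_0,\dots,b_{NR-1}\ge0$ with $\sum_{n\equiv j}b_n=1/N$ for every $j$. Extend it periodically, put $s_n=\sum_{m<n}b_m$, and write $n(t)=n$ for $t\in[s_n,s_{n+1})$. The functions

$$g_j(t):=N\,1_{n(t)\equiv j}-1,\qquad z_j(t):=\int_0^tg_j(s)\,ds$$

have period $1$, and $|z_j|\le1$. With sums over $m,n$ restricted to one period, define

$$a_{ij}:=\sum_{m\equiv i,\ n\equiv j}b_mb_n\operatorname{sgn}(n-m),\qquad\zeta^2:=\sup_t\frac1N\sum_jz_j(t)^2,\qquad\beta:=N^2\max_j\sum_{n\equiv j}b_n^2.$$

The matrix $a$ is the *area* of the pattern. The number $\zeta$ measures its temporary imbalance between data points, and $\beta$ the size of its steps. We combine them into

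$$\rho:=N\|a\|_2+\zeta^2+\beta/\sqrt N.$$

For the change of time, take integers $p\ge2$ and $P$, and set

$$\Lambda=\frac{16p}\mu,\qquad P\ge2p\Lambda,\qquad U(t)=\Lambda\,(t/P)^p,\qquad u=U'. \tag{5.1}$$

Then $u$ is increasing, and $u\le\frac12$ on $[0,P]$. The schedule, counted backwards as in Section 3, is

$$\gamma_n=U(s_{n+1})-U(s_n)\quad\text{for }n<NRP,\qquad\gamma_n=0\quad\text{otherwise}. \tag{5.2}$$

Its values lie in $[0,1/(2N)]$. Theorem 2.2 will follow by inserting two patterns into the next estimate.

**Proposition 5.1.** *Let $N\ge2$, $p=\lceil3\log N\rceil$ and $RP\le K$. Then the schedule (5.2) satisfies*
$$\mathcal E(\eta)\le C\,\mathcal E_0\Big(\frac{p^2\rho^2}{N^2P^2}+N^{-6}\Big).$$

## 5.1 Choice of the pattern

Take first $R=1$, $b_n=1/N$ and $P=K$, which is allowed for $K\ge C\log^2N$. Then $\rho\le3$, and (5.2) is the schedule (2.1). This proves Theorem 2.2 (b).

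For part (a) we need a pattern with small area. Cancelling area by a reversed pass is the idea behind Strang splitting [13], and it is used for SGD in [9, 11]. A reversed pass is not available to us, so we imitate it on two scales.

**Lemma 5.2.** *For every integer $q$ with $2\le q\le\sqrt N$ there is a pattern of $4q^2$ epochs with $\rho\le8q^{-3}$.*

*Proof.* Divide $\{0,\dots,N-1\}$ into $q^2$ intervals of size at most $2N/q^2$, called *cells*. Group these into $q$ *blocks* of $q$ consecutive cells. We use two kinds of words, in which all weights not mentioned are zero.

- The word $\mathsf C$ has $q$ epochs. In its $r$-th epoch, the indices of the $r$-th block from the right have weight $\sqrt{2q}$.
- For a block $B$, the word $\mathsf F_B$ has $3q$ epochs. In its $r$-th epoch, $r\le q$, the indices of the $r$-th cell of $B$ from the right have weight $2q$. In each of the remaining $2q$ epochs, all indices outside $B$ have weight $1$.

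Concatenate $q$ copies of $\mathsf C$ and the $q$ words $\mathsf F_B$. This takes $4q^2$ epochs. Within each word all indices receive the same total weight. Overall each index receives $\Omega=q\sqrt{2q}+2q^2\ge2q^2$, and dividing the weights by $N\Omega$ gives a pattern.

*Area.* Since each word gives all indices the same total weight, pairs of steps from different words cancel in $a_{ij}$. For $i<j$, the contributions of the single words to $(N\Omega)^2a_{ij}$ are as follows.

| Position of $i<j$ | Words $\mathsf C$ | Words $\mathsf F_B$ | Total |
|---|---|---|---|
| different blocks | $-2q^2$ | $4q^2-4q^2+2q(q-2)$ | $-4q$ |
| same block, different cells | $2q^2$ | $-4q^2+2q(q-1)$ | $-2q$ |
| same cell | $2q^2$ | $4q^2+2q(q-1)$ | $8q^2-2q$ |

At most $2N^2/q^2$ ordered pairs share a cell. Hence $(N\Omega)^4\|a\|_2^2\le16q^2N^2+128q^2N^2$, and $N\|a\|_2\le12q/\Omega^2\le3q^{-3}$.

*Imbalance.* The quantity $\frac{\Omega^2}N\sum_jz_j(t)^2$ is the variance, over $j$, of the weight that $j$ has received in the current word. In $\mathsf C$ this variance is at most $2q$. In $\mathsf F_B$ all received weights lie in $[0,2q]$, and those outside $B$ lie in an interval of length $1$. There the variance is at most $1+\frac2q\cdot4q^2\le9q$. Hence $\zeta^2\le3q^{-3}$.

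*Step sizes.* The squared weights of one index add up to $2q^2+4q^2+2q(q-1)\le8q^2$. Hence $\beta\le2q^{-2}$ and $\beta/\sqrt N\le2q^{-3}$. □

Now take $P=\lceil2p\Lambda\rceil$ and $q=\lfloor\sqrt{K/(4P)}\rfloor$. For $C\log^2N\le K\le N$ we have $2\le q\le\sqrt N$ and $4q^2P\le K$. Moreover,

$$\frac{p^2\rho^2}{P^2}\le C\,\frac{p^2P}{K^3}\le C\,\frac{\log^4N}{K^3}.$$

Given Proposition 5.1, this proves Theorem 2.2 (a).

## 5.2 The change of time and the diffusion

Put $\delta=p\Lambda^{1/p}/P$, so that $\delta\le\frac12$ and $\delta\le Cp/P$. For $t>0$,

$$u=\delta U^{1-1/p}\le\delta(1+U),\qquad u'+u^2\le2\delta\,(U^{-1/2}+U)\,u. \tag{5.3}$$

The substitution $y=U(t)$ then gives

$$\int_0^t(u'+u^2)\,ds\le C\delta\,(1+U(t))^2,\qquad\int_0^\infty(u'+u^2)\,e^{-\mu U/32}\,dt\le C\delta. \tag{5.4}$$

The next lemma is a quantitative counterpart of the limit (4.6) in [2]. It rests on the familiar principle that smooth weights average out periodic terms very quickly; see for example [4].

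**Lemma 5.3.** *Assume (5.1). Let $\varphi=u^ke^{-\lambda U}$ with $k\in\{1,2\}$ and $\lambda\in[\mu/2,1]$. Then for all $s\in[0,1]$,*
$$\Big|\sum_{r=0}^{P-1}\varphi(s+r)-\int_0^P\varphi(t)\,dt\Big|\le Ce^{-p}.$$

*Proof.* By (5.3), $\varphi$ decreases wherever $U\ge4/\mu$, and in particular on $[P-1,\infty)$. Extending the sum or the integral to infinity therefore changes it by at most

$$\int_{P-1}^\infty\varphi\,dt\le\int_{\Lambda-1}^\infty(1+y)e^{-\mu y/2}\,dy\le Ce^{-p}.$$

Since $\varphi(0)=0$, the infinite sum defines a continuous function on the circle. Its Fourier coefficients are $c_l=\int_0^\infty\varphi(t)e^{2\pi\mathrm ilt}\,dt$, $l\in\mathbb Z$.

The function $\varphi$ is entire, and $\operatorname{Re}U(z)\ge U(|z|)/2$ for $|\arg z|\le\pi/(3p)$. For $l\ge1$ we may therefore rotate the path of integration to the ray $\arg z=\pi/(3p)$. On this ray $|e^{2\pi\mathrm ilz}|\le e^{-4l|z|/p}$, and $|\varphi(z)|\le Cu(|z|)$ by (5.3). As $P\ge32p^2$,

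$$|c_{-l}|=|c_l|\le C\int_0^\infty u(t)e^{-4lt/p}\,dt=C\Lambda\,p!\Big(\frac p{4lP}\Big)^p\le C\Lambda\,(128\,l)^{-p}.$$

The sum of these bounds over $l\ge1$ is at most $Ce^{-p}$. □

*Proof of Proposition 2.3.* Take $P=K$, $p=\lfloor\sqrt{\mu K/32}\rfloor\ge2$ and $\bar u_t=u(K-t)$. Then (5.1) holds. Variation of constants, as in [2, Section 3], gives

$$X_K-\theta=e^{-\Lambda\kappa}(\chi_0-\theta)+\frac{\sigma_\varepsilon}{\sqrt N}\int_0^1\Phi(1-s)\sqrt\kappa\,dW_s,\qquad\Phi(s)=\sum_{r=0}^{K-1}u(s+r)e^{-U(s+r)\kappa}.$$

We have $\int_0^Pue^{-\lambda U}dt=(1-e^{-\lambda\Lambda})/\lambda$. Lemma 5.3 and the spectral theorem thus give $\|\Phi(s)-\kappa^{-1}\|\le Ce^{-p}$. By Itô's isometry and $\operatorname{tr}\kappa\le1$, we get $\mathbb E|X_K-X^*|^2\le C\mathcal E_0e^{-2p}$. Finally, $2p\ge\sqrt{\mu K/8}-2$. □

## 5.3 Proof of Proposition 5.1

We show that the weights $H_j$ are nearly equal to one another. The second identity in (3.1) then identifies their common value. Until the last step we work on the event $G$ that all eigenvalues of $\hat\kappa$ are at least $\mu/2$.

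**Step 1: contraction.** Let $\nu$ be a row vector and $\nu_n=\nu\Psi_n$. Then $|\nu_n|^2-|\nu_{n+1}|^2\ge\gamma_n(\nu_nx_n)^2$.

Consider one period $n_0\le n<n_1$, where $n_0=kNR$, $n_1=(k+1)NR$ and $0\le k<P$. Let $D=\sum\gamma_n(\nu_nx_n)^2$, the sum running over this period. Since $\sum\gamma_n\le1$ there, the Cauchy–Schwarz inequality gives $|\nu_n-\nu_{n_0}|\le\sqrt D$. Since $\gamma_n\ge u(k)b_n$,

$$\frac\mu2\,u(k)\,|\nu_{n_0}|^2\le\sum\gamma_n(\nu_{n_0}x_n)^2\le4D.$$

Thus $|\nu_{n_1}|^2\le(1-\mu u(k)/8)\,|\nu_{n_0}|^2$. As $\sum_{k<\lfloor t\rfloor}u(k)\ge U(t)-1$ on $[0,P]$, we obtain

$$\|\Psi_{n(t)}\|\le Ce^{-\mu U(t)/16}\quad(0\le t<P),\qquad\|\Psi_{NK}\|\le Ce^{-p}\le CN^{-3}. \tag{5.5}$$

**Step 2: interpolation.** With $n=n(t)$, define

$$A(t)=A_n,\qquad\bar\Psi(t)=\Psi_n,\qquad\Psi(t)=\Psi_n\big(1-(U(t)-U(s_n))A_n\big).$$

The function $\Psi$ is continuous and piecewise smooth. It satisfies $\|\Psi\|\le\|\bar\Psi\|$ and $\|\Psi-\bar\Psi\|\le\gamma_{n(t)}\|\bar\Psi\|$. With $\mathcal R=(\Psi-\bar\Psi)A$ we have the exact identities

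$$\Psi'=-u\bar\Psi A=-u\Psi A+u\mathcal R,\qquad NH_j=\int_0^Pu\,\bar\Psi\,(1+g_j)\,dt. \tag{5.6}$$

All errors caused by $\Psi-\bar\Psi$ are controlled by

$$\int_0^P1_{n(t)\equiv j}\;u\,\gamma_{n(t)}\,e^{-\mu U/32}\,dt\le\frac\beta{N^2}\sum_{k=1}^Pu(k)^2e^{-\mu U(k-1)/32}\le\frac{C\delta\beta}{N^2}. \tag{5.7}$$

For the last inequality, note that a term with $k<P$ is at most $C\int_k^{k+1}u^2e^{-\mu U/32}dt$, so (5.4) applies. The term with $k=P$ is at most $C\delta$ by (5.3).

**Step 3: comparison with gradient flow.** Put

$$f(s,t)=e^{-(U(t)-U(s))\hat\kappa},\qquad f(t)=f(0,t),\qquad\xi(t)=A(t)-\hat\kappa.$$

Since $\sum_iz_i=0$,

$$Z(t):=\int_0^t\xi\,ds=\frac1N\sum_iz_i(t)(A_i-\kappa).$$

The matrices $A_i-\kappa$ are independent and centered, with $\mathbb E\|A_i-\kappa\|_2^2\le1$. Hence $\mathbb E\|Z(t)\|^2\le\zeta^2/N$.

Variation of constants in (5.6), followed by an integration by parts, gives

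$$\begin{aligned}\Psi(t)-f(t)&=\int_0^tu\,(\mathcal R-\Psi\xi)\,f(s,t)\,ds\\&=\int_0^tu\,\mathcal R\,f(s,t)\,ds-(u\Psi Z)(t)+\int_0^t\big((u\Psi)'Z+u^2\Psi Z\hat\kappa\big)f(s,t)\,ds.\end{aligned}$$

We use (5.5) and $\|f(s,t)\|\le e^{-\mu(U(t)-U(s))/2}$. By (5.7), summed over $j$, the first term in the last line has norm at most $Ce^{-\mu U(t)/32}\delta\beta/N$. The other two together have norm at most

$$Ce^{-\mu U(t)/16}\Big(u(t)\|Z(t)\|+\int_0^t(u'+u^2)\|Z\|\,ds\Big).$$

Minkowski's inequality, (5.3) and (5.4) now yield

$$\big(\mathbb E\,1_G\|\Psi(t)-f(t)\|^2\big)^{1/2}\le C\delta\,e^{-\mu U(t)/32}\Big(\frac\zeta{\sqrt N}+\frac\beta N\Big). \tag{5.8}$$

**Step 4: the weights are nearly equal.** Call a family $(Y_j)$ of random matrices *small* if

$$\Big(\frac1N\sum_j\mathbb E\,1_G\|Y_j\|^2\Big)^{1/2}\le C\Big(\frac{\delta\rho}{\sqrt N}+N^{-3}\Big).$$

Write $\simeq$ for equality up to a small family and a term independent of $j$. By (5.5)–(5.7) and $z_j(0)=z_j(P)=0$,

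$$NH_j\simeq\int_0^Pu\Psi g_j\,dt=\int_0^P\big(u^2\Psi A-u'\Psi-u^2\mathcal R\big)z_j\,dt.$$

The term with $\mathcal R$ has norm at most $C\delta\beta/N$ by (5.7), so it is small.

In the other two terms we replace $\Psi$ by $f$. By Minkowski's inequality, (5.8) and (5.4), the resulting error has size at most $C\delta^2\zeta(\zeta/\sqrt N+\beta/N)$ in the norm above. This is small, because $\delta\le1$ and $\zeta\le1$. Writing $A=\hat\kappa+\xi$ and integrating by parts once more, we get

$$NH_j\simeq\int_0^Pufg_j\,dt+\int_0^Pu^2f\,\xi z_j\,dt.$$

Both $g_j$ and $\xi z_j$ are periodic. Moreover $\int_0^1g_j=0$, $\int_0^1|g_j|\le2$ and $\|\xi z_j\|\le2$. Lemma 5.3, applied to the eigenvalues of $\hat\kappa$, therefore gives

$$NH_j\simeq\Big(\int_0^Pu^2f\,dt\Big)\int_0^1\xi z_j\,dt.$$

The first factor has norm at most $C\delta$ by (5.4).

The second factor is where the area appears. The set of pairs $0\le s<t\le1$ with $n(s)\equiv j$ and $n(t)\equiv i$ has measure $\frac1{2N^2}+\frac12a_{ji}$. Since $\sum_i(A_i-\hat\kappa)=0$,

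$$\int_0^1\xi z_j\,dt=\frac N2\sum_ia_{ji}(A_i-\hat\kappa)-\int_0^1t\,\xi(t)\,dt.$$

The last integral does not depend on $j$. With $\bar a_j=\frac1N\sum_ia_{ji}$, the sum equals $\sum_i(a_{ji}-\bar a_j)(A_i-\kappa)$. Hence

$$\frac1N\sum_j\mathbb E\Big\|\frac N2\sum_ia_{ji}(A_i-\hat\kappa)\Big\|^2\le\frac N4\|a\|_2^2\le\frac{\rho^2}{4N}.$$

We conclude that $NH_j=\bar H+Y_j$ on $G$, with $\bar H$ independent of $j$ and $(Y_j)$ small.

**Step 5: conclusion.** By (3.1),

$$\bar H\hat\kappa=1-\Psi_{NK}-\frac1N\sum_jY_jA_j.$$

Together with (5.5) and $\|\hat\kappa^{-1}\|\le2/\mu$, this shows that the family $(NH_j-\hat\kappa^{-1})$ is small. By (3.2) and $\|\hat\kappa\|\le1$, the event $G$ contributes at most $C\mathcal E_0(\delta^2\rho^2N^{-2}+N^{-6})$ to $\mathcal E(\eta)$.

For the complement we use the matrix Chernoff bound [14]. It states that a sum $S$ of independent positive semi-definite $d\times d$ matrices of norm at most $1$ satisfies $\mathbb P(\lambda_{\min}(S)\le m/2)\le de^{-m/8}$, where $m=\lambda_{\min}(\mathbb ES)$. As $d\mu\le\operatorname{tr}\kappa\le1$, we get $\mathbb P(G^c)\le\mu^{-1}e^{-\mu N/8}$.

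By (3.1) and $\sum_j\|H_j\|\le\Lambda$, the expected training error of $\chi_{NK}$ given the features is always at most $2|\chi_0-\theta|^2+2\sigma_\varepsilon^2(\Lambda^2+1)$. Thus $G^c$ contributes at most $C\mathcal E_0N^{-6}$. Since $\delta\le Cp/P$, Proposition 5.1 is proved, and with it Theorem 2.2.

# 6 Conclusion and Outlook

Under (B), and for $C\log^2N\le K\le cN$, the best excess training error of SGDo is of order $N^{-2}K^{-2}$ among non-increasing schedules and of order $N^{-2}K^{-3}$ among all schedules in $[0,1]$, both up to logarithms. To get below the first of these rates, a schedule has to be non-monotone or increasing, and it has to vary inside the epochs.

Both limits come from the interaction between the label noise and the fluctuations of $xx^T$. The additive diffusion (1.2) omits this interaction, and its error can be made smaller than any power of $1/K$. This suggests that a continuous-time model used for tuning schedules at this accuracy needs a second epoched Brownian motion, together with the Lévy area of the pair.

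Several questions remain open. We have not determined the logarithmic factors, nor the rate for $K\gg N$. In higher dimensions our lower bounds cover only the examples of Section 2. Finally, the proofs do not cover unbounded features, such as the Gaussian ones in the experiments of [2], or learning rates outside $[0,1]$.
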